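\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Pricing Scheme}
\numberwithin{equation}{section}

\title[A sharp threshold for price competition]{A sharp complexity threshold for price competition under nested logit demand and convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{dynamic pricing, nested logit, price competition, quantity adjustment costs, monotone operators, PPAD}

\begin{document}

\begin{abstract}
We study multiproduct suppliers who set prices, serve the resulting demand, and have convex costs. Demand comes from one type of nested logit consumers with an outside option. We show that the complexity of finding a price equilibrium changes at the nest parameter $\beta^\star=0.358\ldots$, the root of $(1-\mu)^2=2\mu^2(1+\sqrt{\mu})$. If all nest parameters are at least $\beta^\star$, a pricing scheme finds an $\varepsilon$-equilibrium for any number of suppliers and any ownership of the products. Its number of rounds is polynomial in the number of products, in $1/\varepsilon$, and in a bound on qualities and marginal costs. For every fixed rational nest parameter below $\beta^\star$, the same task is PPAD-hard, already for two suppliers with joint production and quadratic adjustment costs. This quantifies how much randomness in consumer choice is needed to keep price competition tractable.
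\end{abstract}

\maketitle

\section{Introduction}

M\"uller, Nesterov and Shikhman \cite{mns} argue that \emph{imperfect behavior} of market participants makes equilibrium prices easier to find. Their consumers choose according to the nested logit model, and their suppliers have convex costs which include quantity adjustment costs. Since the suppliers are \emph{price takers}, equilibrium prices minimize a convex function. The smallest nest parameter $\beta\in(0,1]$ measures the randomness of choice between similar products. It affects only the constant in the rate of convergence.

In this paper the suppliers are \emph{price setters}, a case which is set aside in \cite{mns}. We consider one type of consumers with an outside option, one level of nests, and suppliers who serve all their demand at a finite convex cost. Now $\beta$ decides whether an equilibrium can be found efficiently at all. Let $\beta^\star=0.358\ldots$ be the unique root in $(0,1)$ of
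\begin{equation}\label{eq:threshold}
\left(\frac{1-\mu}{\mu}\right)^2=2\left(1+\sqrt{\mu}\right).
\end{equation}
Denote by $n$ the number of products and by $R$ a bound on qualities and marginal costs. Our main result has two parts.
\begin{itemize}
\item If $\beta\ge\beta^\star$, an $\varepsilon$-equilibrium can be found in a number of rounds which is polynomial in $n$, $R$ and $1/\varepsilon$. In each round every supplier solves one convex problem (Theorem \ref{thm:above}).
\item For every fixed rational nest parameter $\mu<\beta^\star$, finding an $\varepsilon$-equilibrium of a duopoly is PPAD-hard, with $R$ and $1/\varepsilon$ polynomial in $n$ (Theorem \ref{thm:below}).
\end{itemize}
Thus $\beta^\star$ is the exact boundary, unless all problems in the class PPAD \cite{papa} are solvable in polynomial time. It corresponds to a correlation $1-(\beta^\star)^2\approx0.87$ of the utility errors within a nest. The degree of our polynomial is bounded by an absolute constant, which is large if there are many suppliers.

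Both parts rest on the \emph{marginal revenue} as a function of market shares. We freeze a bounded number of market aggregates and give the largest supplier a suitable weight. Above the threshold, the negative marginal revenue then becomes strongly monotone. Below the threshold no weight works, because the largest supplier may dominate one nest and be small in another. Convex costs can link two such nests into an amplifier, and amplifiers can simulate arbitrary games with two actions and pairwise interactions.

Let us turn to the related literature, which mostly assumes \emph{constant marginal costs}. Existence and uniqueness of equilibrium for multiproduct suppliers under multinomial logit are studied in \cite{ks,morrow,ns}. Nested logit with ownership aligned with the nests is treated in \cite{ap,lh,gw,ns}. Garrido \cite{garrido} proves existence for unrestricted ownership and computes equilibria by an aggregative approach. The markup formula which we use is standard in this literature, and the reduction to aggregates is central to \cite{ns,garrido}. With convex costs, the problem which remains after fixing the aggregates is still high-dimensional, since costs couple the nests. The strategic role of such cost linkages was pointed out in \cite{bgk}.

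The use of player-specific weights to obtain monotonicity is due to Rosen \cite{rosen}. Our reduction starts from a theorem of Rubinstein \cite{rub}. PPAD-hardness has also been shown for mixed equilibria of Bertrand networks \cite{hs}, where payoffs are discontinuous. In our markets demand is smooth, best responses are unique, and pure equilibria exist. We are not aware of an earlier complexity threshold in terms of the nest parameter.

We write $x^{(i)}$ for the components of a vector $x$, and $x_k$ for the block which belongs to supplier $k$. The vector of all ones is $e$, and inequalities between vectors hold componentwise. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual ones.

\section{Discrete choice model}

The products $1,\ldots,n$ are partitioned into nests $N_1,\ldots,N_L$ with parameters $\mu_\ell\in(0,1]$. We put
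\[
\beta=\min_\ell\mu_\ell,\qquad \kappa_\ell=\frac{1-\mu_\ell}{\mu_\ell},
\]
and drop the index $\ell$ when the nest is clear. Product $i$ has quality $a^{(i)}$ and price $p^{(i)}\in\mathbb R$. The outside option $0$ has deterministic utility zero and forms its own nest. The inclusive values and the consumer surplus are
\[
V_\ell=\mu_\ell\ln\sum_{i\in N_\ell}\exp\frac{a^{(i)}-p^{(i)}}{\mu_\ell},\qquad
E=\ln\Big(1+\sum_{\ell}\exp V_\ell\Big).
\]
A unit mass of consumers has the demand $s=x(p)\in\mathbb R^n$ given by
\[
S_\ell=\exp(V_\ell-E),\qquad s^{(i)}=S_\ell\exp\frac{a^{(i)}-p^{(i)}-V_\ell}{\mu_\ell},\quad i\in N_\ell.
\]
Here $S_\ell=\sum_{i\in N_\ell}s^{(i)}$ is the share of the nest, and we use this notation for every vector $s>0$. The outside share is $s^{(0)}=1-\|s\|_1=\exp(-E)$. Demand maps $\mathbb R^n$ bijectively onto $\{s>0:\|s\|_1<1\}$, with the inverse \cite{berry}
\begin{equation}\label{eq:inverse}
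p^{(i)}=a^{(i)}-\mu_\ell\ln s^{(i)}-(1-\mu_\ell)\ln S_\ell+\ln s^{(0)},\quad i\in N_\ell.
\end{equation}

\section{Pricing problem}

\subsection{Supply}

Each product belongs to one of $K\le n$ suppliers. No relation between ownership and nests is assumed. Supplier $k$ chooses the prices $p_k$ and earns
\[
\pi_k(p)=\langle p_k,x_k(p)\rangle-c_k(x_k(p)).
\]

\begin{assumption}[Costs and qualities]\label{ass}
Every $c_k$ is finite and convex. For a known $R\ge1$ we have $\|a\|_\infty\le R$, and all subgradients of $c_k$ at points $0\le y\le 2e$ have maximum norm at most $R$.
\end{assumption}

This assumption is in force throughout. For statements about running time we need explicitly given costs. We speak of \emph{quadratic planning costs} if
\begin{equation}\label{eq:planning}
c_k(y)=\min_{\zeta\in\mathcal Z_k}\ q_k(\zeta)+\Gamma\,\|y-y_k(\zeta)\|_2^2,
\end{equation}
where $\mathcal Z_k$ is a box, $q_k$ is convex quadratic, $y_k$ is affine and $\Gamma>0$. The supplier selects a production plan $\zeta$ with output $y_k(\zeta)$. As in \cite{mns}, deviations from the planned output cause quadratic adjustment costs.

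For $s>0$, let $\sigma_{k\ell}$ be the fraction of $S_\ell$ which is sold by supplier $k$. Define
\[
\psi_\ell(\sigma)=\frac{1}{1+\kappa_\ell(1-\sigma)},\qquad
T_k(s)=\sum_\ell S_\ell\,\sigma_{k\ell}\,\psi_\ell(\sigma_{k\ell}),\qquad
\theta_k(s)=\frac1{1-T_k(s)}.
\]
On $[0,1]$ we have $\mu\le\psi\le1$ and $\psi'=\kappa\psi^2\in[\mu(1-\mu),\kappa]$. In particular,
\begin{equation}\label{eq:T}
\beta\|s_k\|_1\le T_k(s)\le\|s_k\|_1.
\end{equation}
At $s=x(p)$, the \emph{markup} and the \emph{marginal revenue} of a product $i\in N_\ell$ of supplier $k$ are
\[
m^{(i)}(s)=\theta_k(s)\,\psi_\ell(\sigma_{k\ell}),\qquad r^{(i)}(s)=p^{(i)}-m^{(i)}(s).
\]
By \eqref{eq:inverse}, $r$ is indeed a function of $s$. Note that $\langle m_k,s_k\rangle=\theta_k-1$.

\subsection{Price equilibrium}

\begin{definition}[Equilibrium]
Prices $p$ form an \emph{$\varepsilon$-equilibrium} if no supplier $k$ can raise $\pi_k$ by more than $\varepsilon$ by changing $p_k$. For $\varepsilon=0$ we speak of an \emph{equilibrium}.
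\end{definition}

We first collect some auxiliary facts. They follow from one inequality.

\begin{lemma}[Revenue of a deviation]\label{lem:dev}
Let $p$ and $\tilde p$ differ only in block $k$, and let $s=x(p)$, $\tilde s=x(\tilde p)$. Then
\[
\langle\tilde p_k,\tilde s_k\rangle-\langle p_k,s_k\rangle-\langle r_k(s),\tilde s_k-s_k\rangle\le-\frac\beta2\|\tilde s-s\|_1^2.
\]
\end{lemma}

\begin{proof}
Put $\Delta_\ell=\tilde V_\ell-V_\ell$ and $\Delta=\tilde E-E$. Fix a nest and write $\sigma=\sigma_{k\ell}$, $\psi=\psi_\ell(\sigma)$. The rivals' prices are unchanged, so $1-\tilde\sigma=(1-\sigma)\exp(-\Delta_\ell/\mu)$. We have $\psi(1-\sigma)=\mu(1-\sigma\psi)$ and, by convexity of the exponential, $\mu(1-\exp(-\Delta_\ell/\mu))\le1-\exp(-\Delta_\ell)$. Hence
\[
\psi\tilde\sigma\le1-(1-\sigma\psi)\exp(-\Delta_\ell).
\]
Multiply by $\tilde S_\ell=S_\ell\exp(\Delta_\ell-\Delta)$, sum over the nests, and use $\tilde s^{(0)}=s^{(0)}\exp(-\Delta)$. This gives
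\[
\langle m_k(s),\tilde s_k\rangle\le\theta_k\big(1-(1-T_k)\exp(-\Delta)\big)=\theta_k-\exp(-\Delta)\le\theta_k-1+\Delta.
\]
The left-hand side of the assertion equals $\langle m_k(s),\tilde s_k\rangle-(\theta_k-1)-\langle p-\tilde p,\tilde s\rangle$. It is therefore at most $\Delta-\langle p-\tilde p,\tilde s\rangle$. By \eqref{eq:inverse},
\[
\langle p-\tilde p,\tilde s\rangle-\Delta=\tilde s^{(0)}\ln\frac{\tilde s^{(0)}}{s^{(0)}}+\sum_\ell\tilde S_\ell\ln\frac{\tilde S_\ell}{S_\ell}+\sum_\ell\mu_\ell\sum_{i\in N_\ell}\tilde s^{(i)}\ln\frac{\tilde s^{(i)}/\tilde S_\ell}{s^{(i)}/S_\ell}.
\]
By the chain rule for relative entropy, this is at least $\beta$ times the relative entropy of the two choice distributions. Pinsker's inequality completes the proof.
\end{proof}

For $s=x(p)$, define the \emph{gap} of supplier $k$ as the value of the convex problem
\[
\operatorname{gap}_k(p)=\max_{y\ge0,\ \|y\|_1\le1}\ \langle r_k(s),y-s_k\rangle-c_k(y)+c_k(s_k).
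\]

\begin{corollary}[First-order conditions]\label{cor:foc}
Let $\Theta=1+2R+\ln(n+1)$.
\begin{enumerate}
\item[(a)] If $\operatorname{gap}_k(p)\le\varepsilon$ for all $k$, then $p$ is an $\varepsilon$-equilibrium.
\item[(b)] Supplier $k$ has a unique best response to any $p$. The resulting demand $\hat s$ satisfies $r_k(\hat s)\in\partial c_k(\hat s_k)$, and the gain in profit is at least $\frac\beta2\|\hat s-x(p)\|_1^2$.
\item[(c)] An equilibrium exists. At every equilibrium, $E\le\Theta$ and $\theta_k\le\Theta$ for all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Lemma \ref{lem:dev}. For (b), note that the markups lie between $0$ and $1/s^{(0)}=\exp E$, which is bounded for $p_k\ge-Re$. Thus $p_k\mapsto m_k(x(p))+\partial c_k(x_k(p))$ maps a box $-Re\le p_k\le Pe$ into itself if $P$ is large. Kakutani's theorem gives a fixed point, at which $r_k\in\partial c_k$. Lemma \ref{lem:dev} at this point and the subgradient inequality give (b).

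The same fixed point argument for all blocks together gives an equilibrium. At any equilibrium, (b) yields $p\ge r\ge-Re$, so $E\le2R+\ln(n+1)$. Moreover, $p^{(i)}\le R-\ln s^{(i)}$ by \eqref{eq:inverse}. Hence $\theta_k-1=\langle p_k-r_k,s_k\rangle\le2R+\ln(n+1)$.
\end{proof}

\subsection{Monotonicity of marginal revenue}

The left-hand side of \eqref{eq:threshold} decreases in $\mu$ and the right-hand side increases. Evaluating both gives $0.358<\beta^\star<0.359$. We put
\[
\omega=\frac14\left(\frac{1-\beta^\star}{\beta^\star}\right)^3\in(1.42,\,1.45).
\]
One supplier, labeled $1$, plays a special role. We call numbers $\theta_k\ge1$ \emph{admissible} if
\[
\theta_k\le2\quad\text{and}\quad\frac1{\theta_1}+\frac1{\theta_k}\ge1\qquad\text{for all }k\ne1.
\]
By \eqref{eq:T}, the numbers $\theta_k(x(p))$ are admissible whenever $\theta_1$ is the largest of them. We use the weights
\begin{equation}\label{eq:weights}
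w_1=\begin{cases}1,&\theta_1\le3,\\ \omega/\theta_1,&\theta_1>3,\end{cases}\qquad w_k=1\quad\text{for }k\neq1.
\end{equation}
The threshold enters through the following inequality for a single nest. Its proof is given in the Appendix.

\begin{lemma}[Nest inequality]\label{lem:nest}
Let $\beta^\star\le\mu\le1$, let the $\theta_k$ be admissible, and let $\sigma_k\ge0$ sum to one. For real $z_k$ put
\[
B_k=\mu+\theta_k\sigma_k\psi'(\sigma_k),\qquad \bar z=\sum_k\sigma_kz_k,\qquad D=\sum_k\sigma_kw_kB_kz_k^2.
\]
Then
\begin{gather}
\sum_k\sigma_kw_kz_k\big(B_kz_k+(1-B_k)\bar z\big)\ge\frac{D}{80\,\theta_1},\label{eq:nest1}\\
\kappa^2\sum_{k\ne1}\sigma_k(z_k-\bar z)^2\le60\,D.\label{eq:nest2}
\end{gather}
\end{lemma}

Next we freeze the surplus $E$ and the factors $\theta_k$ of the large suppliers.

\begin{definition}[Guess]
A \emph{guess} consists of a choice of supplier $1$, a set $\mathcal K\ni1$ of suppliers, admissible numbers $\vartheta_k\in[1,\Theta]$ for $k\in\mathcal K$, and a number $\vartheta_0\in[0,\Theta]$. With $\rho=10^{-4}$, its domain is
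\[
X=\left\{s>0:\ \|s_k\|_1\le b_k\text{ for all }k\right\},\qquad b_k=\begin{cases}2,&k\in\mathcal K,\\ \rho/\vartheta_1,&k\notin\mathcal K.\end{cases}
\]
For $s\in X$ and a product $i\in N_\ell$ of supplier $k$, we set
\[
F^{(i)}(s)=\mu_\ell\ln s^{(i)}+(1-\mu_\ell)\ln S_\ell+\theta_k\psi_\ell(\sigma_{k\ell})+\vartheta_0-a^{(i)},
\]
where $\theta_k=\vartheta_k$ for $k\in\mathcal K$ and $\theta_k=\theta_k(s)$ otherwise.
\end{definition}

If the guess agrees with the true aggregates at $s$, then $F(s)=-r(s)$. By \eqref{eq:T}, the numbers $\theta_k$ in this definition are admissible on all of $X$. The weights \eqref{eq:weights} depend only on the guess.

\begin{theorem}[Strong monotonicity]\label{thm:mono}
Let $\beta\ge\beta^\star$ and $\gamma=1/(1000\,\Theta^2)$. For every guess and all $s,\tilde s\in X$,
\[
\sum_kw_k\langle F_k(s)-F_k(\tilde s),s_k-\tilde s_k\rangle\ge\gamma\|s-\tilde s\|_2^2.
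\]
\end{theorem}

\begin{proof}
Since $X$ is convex, it suffices to bound $\sum_kw_k\langle F_k'(s)u,u_k\rangle$ from below by $\gamma\|u\|_2^2$. Let $z_{k\ell}$ be the derivative of $\ln(S_\ell\sigma_{k\ell})$ in direction $u$, with $z_{k\ell}=0$ if $\sigma_{k\ell}=0$. Then $\ln S_\ell$ has derivative $\bar z_\ell=\sum_k\sigma_{k\ell}z_{k\ell}$, and $\sigma_{k\ell}$ has derivative $\sigma_{k\ell}(z_{k\ell}-\bar z_\ell)$. By the Cauchy--Schwarz inequality,
\[
W_{k\ell}=\sum_{i}\frac{(u^{(i)})^2}{s^{(i)}}-S_\ell\sigma_{k\ell}z_{k\ell}^2\ge0,
\]
where the sum runs over the products of supplier $k$ in nest $\ell$. With all $\theta_k$ held fixed, nest $\ell$ contributes
\[
\mu_\ell\sum_kw_kW_{k\ell}+S_\ell\sum_k\sigma_{k\ell}w_kz_{k\ell}\big(B_{k\ell}z_{k\ell}+(1-B_{k\ell})\bar z_\ell\big),
\]
in the notation of Lemma \ref{lem:nest}. The second term is at least $S_\ell D_\ell/(80\vartheta_1)$.

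For $k\notin\mathcal K$, the variation of $\theta_k$ adds $\theta_k^2A_k(A_k+C_k)$, where
\[
A_k=\sum_\ell S_\ell\sigma_{k\ell}\psi_\ell(\sigma_{k\ell})z_{k\ell},\qquad
C_k=\sum_\ell S_\ell\sigma_{k\ell}^2\psi_\ell'(\sigma_{k\ell})(z_{k\ell}-\bar z_\ell).
\]
Since $\theta_k\le2$, this term is at least $-C_k^2$. By the Cauchy--Schwarz inequality and \eqref{eq:nest2},
\[
\sum_{k\notin\mathcal K}C_k^2\le\sum_{k\notin\mathcal K}\|s_k\|_1\sum_\ell S_\ell\kappa_\ell^2\sigma_{k\ell}(z_{k\ell}-\bar z_\ell)^2\le\frac{60\rho}{\vartheta_1}\sum_\ell S_\ell D_\ell.
\]
We have $60\rho\le1/160$ and $w_kB_{k\ell}\ge w_k\mu_\ell\ge1/(3\vartheta_1)$. The total is therefore at least
\[
\frac{1}{480\,\vartheta_1^2}\sum_{k,\ell}\left(W_{k\ell}+S_\ell\sigma_{k\ell}z_{k\ell}^2\right)=\frac{1}{480\,\vartheta_1^2}\sum_{i=1}^n\frac{(u^{(i)})^2}{s^{(i)}}\ge\gamma\|u\|_2^2,
\]
because $s\le2e$.
\end{proof}

\begin{remark}[Aggregates determine the equilibrium]
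Let $\beta\ge\beta^\star$ and let $\mathcal K$ contain all suppliers. By Theorem \ref{thm:mono} and the monotonicity of $\partial c_k$, two equilibria with the same values of $E,\theta_1,\ldots,\theta_K$ coincide. We do not claim that these values are unique. \qed
\end{remark}

\section{Dynamics}

\subsection{Above the threshold}

A pricing agent goes through the guesses on a grid. For each guess, the agent repeatedly announces marginal revenues. The suppliers answer as price takers with adjustment costs around their previous output. By \eqref{eq:weights}, a dominant supplier adjusts more slowly than the others.

Let $1/\delta$ be an integer with $n\delta\le\rho/(2\Theta)$, and put
\[
\Lambda=\frac{20n\Theta}{\delta},\qquad h=\frac{\gamma}{\Lambda^2},\qquad \bar t=\left\lceil\frac{2\Lambda^2}{\gamma^2}\ln\frac{2n}{\delta^2}\right\rceil.
\]

\begin{algo}\label{algo}
For every guess with $|\mathcal K|\le1+6/\rho$ whose numbers are multiples of $\delta$:
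\begin{enumerate}
\item[1)] Start from $s=\delta e$. For $\bar t$ rounds, replace simultaneously each $s_k$ by the solution of
\[
\max_{y\ge\delta e,\ \|y\|_1\le b_k}\ \langle-F_k(s),y\rangle-c_k(y)-\frac{1}{2hw_k}\|y-s_k\|_2^2.
\]
\item[2)] Set $p^{(i)}=a^{(i)}-\vartheta_0-\mu_\ell\ln s^{(i)}-(1-\mu_\ell)\ln S_\ell$ for $i\in N_\ell$.
\item[3)] If $\operatorname{gap}_k(p)\le\varepsilon$ for all $k$, stop and return $p$.
\end{enumerate}
\end{algo}

\begin{theorem}[Polynomially many rounds]\label{thm:above}
Let Assumption \ref{ass} hold, let $\beta\ge\beta^\star$, and let $\varepsilon\in(0,1)$. For a suitable $1/\delta$ polynomial in $n$, $R$ and $1/\varepsilon$, Pricing Scheme \ref{algo} returns an $\varepsilon$-equilibrium. The total number of rounds is polynomial in $n$, $R$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Returned prices form an $\varepsilon$-equilibrium by Corollary \ref{cor:foc}(a). The number of guesses is polynomial, since $|\mathcal K|$ is bounded by a constant. It remains to show that some guess passes the test. Below, $O(\cdot)$ hides factors which are polynomial in $n$ and $R$, and $1/\delta$ exceeds a sufficiently large such polynomial.

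\emph{Convergence of step 1.} The partial derivatives of $T_k$ are at most $1+1/\beta\le4$ in absolute value. On $X\cap\{s\ge\delta e\}$, those of $F$ are thus at most $(1+2\Theta)/\delta+16$. So $F$ is $\Lambda$-Lipschitz there, and $\|F\|_\infty=O(\ln(1/\delta))$. A round consists of the map $s\mapsto(s_k-hw_kF_k(s))_k$ followed by a proximal map, which is nonexpansive. By Theorem \ref{thm:mono} and $w_k\le1$, a round is a contraction with factor $(1-\gamma^2/\Lambda^2)^{1/2}$. Its fixed point $\bar s$ satisfies
\begin{equation}\label{eq:vi}
\langle F_k(\bar s),\bar s_k-y\rangle\le c_k(y)-c_k(\bar s_k)\quad\text{for }y\ge\delta e,\ \|y\|_1\le b_k.
\end{equation}
The last iterate $s$ satisfies $\|s-\bar s\|_2\le\delta^2$.

\emph{A good guess.} Let $s^\star$ be the demand at an equilibrium. Let supplier $1$ have the largest $\theta_k(s^\star)$. Let $\mathcal K$ consist of supplier $1$ and all $k$ with $\|s_k^\star\|_1>\rho/(2\theta_1(s^\star))$. By \eqref{eq:T},
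\[
\sum_{k\ne1}\|s^\star_k\|_1\le1-T_1(s^\star)=1/\theta_1(s^\star),
\]
so $|\mathcal K|\le1+6/\rho$. Round $E$ and the $\theta_k(s^\star)$, $k\in\mathcal K$, down to the grid. This preserves admissibility and, by Corollary \ref{cor:foc}(c), gives a guess. For this guess, $\|s_k^\star\|_1\le b_k/2$ and $\|F(s^\star)+r(s^\star)\|_\infty\le2\delta$.

Apply \eqref{eq:vi} to the componentwise maximum of $s^\star_k$ and $\delta e$, and use $r_k(s^\star)\in\partial c_k(s_k^\star)$. We obtain
\begin{align*}
\langle F_k(\bar s),\bar s_k-s^\star_k\rangle&\le c_k(s_k^\star)-c_k(\bar s_k)+O(\delta\ln(1/\delta)),\\
-\langle F_k(s^\star),\bar s_k-s^\star_k\rangle&\le c_k(\bar s_k)-c_k(s^\star_k)+O(\delta).
\end{align*}
Add these inequalities with the weights $w_k$. Theorem \ref{thm:mono} yields $\|\bar s-s^\star\|_2=O(\delta^{1/3})$. In particular $\|\bar s_k\|_1<b_k$. By convexity, \eqref{eq:vi} then holds for all $y\ge\delta e$. Consequently it holds for all $y\ge0$ with $\|y\|_1\le1$, up to an error $O(\delta\ln(1/\delta))$.

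\emph{The test.} The prices from step 2 generate the demand $x(p)=s/Z$, where
\[
Z=\|s\|_1+\exp(-\vartheta_0)=1+O(\delta^{1/3}).
\]
The fractions $\sigma_{k\ell}$ are the same at $x(p)$ and at $s$. Recall that $T_k$ has bounded derivatives and $1-T_k(s^\star)\ge1/\Theta$. So both $\theta_k(x(p))$ and the factor $\theta_k$ used in $F(s)$ equal $\theta_k(s^\star)+O(\delta^{1/3})$. It follows that
\[
r(x(p))=-F(s)+O(\delta^{1/3})=-F(\bar s)+O(\delta^{1/3}),\qquad x(p)=\bar s+O(\delta^{1/3}).
\]
The extended inequality \eqref{eq:vi} now gives $\operatorname{gap}_k(p)=O(\delta^{1/4})$. This is at most $\varepsilon$ for a polynomial choice of $1/\delta$.
\end{proof}

\begin{remark}[Running time]
For quadratic planning costs with rational data, steps 1 and 3 are convex quadratic programs. Since step 1 iterates a contraction, polynomially many digits suffice, with $\varepsilon/2$ in the test to allow for rounding. The running time is then polynomial in the input length, $R$ and $1/\varepsilon$. In a duopoly the search is over at most three numbers. For many suppliers the exponent depends on $\rho$, which we have not optimized. \qed
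\end{remark}

\subsection{Below the threshold}

\begin{theorem}[Hardness]\label{thm:below}
Fix a rational $\mu\in(0,\beta^\star)$. It is PPAD-hard to find an $\varepsilon$-equilibrium in markets with two suppliers, quadratic planning costs, and all nest parameters equal to $\mu$. This holds with at most two products per nest, and with $R$ and $1/\varepsilon$ polynomial in $n$.
\end{theorem}

We begin with the building blocks. Consider a nest with one product of each supplier, and freeze $\theta_1=\theta$, $\theta_2=1$ and the outside share. Up to a constant, the negative marginal revenues in this nest are
\[
f_k(s_1,s_2)=\mu\ln s_k+(1-\mu)\ln(s_1+s_2)+\theta_k\,\psi\!\left(\frac{s_k}{s_1+s_2}\right),\quad k=1,2.
\]
At the point $(\sigma_1,\sigma_2)=(\sigma,1-\sigma)$, the Jacobian $J(\sigma)$ of $f$ has the entries
\[
J_{kk}=1+B_k\frac{1-\sigma_k}{\sigma_k},\qquad J_{12}=1-B_1,\qquad J_{21}=1-B_2,
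\]
where again $B_k=\mu+\theta_k\sigma_k\psi'(\sigma_k)$. Let $\hat J(\sigma)$ be the matrix with entries $J_{jk}/\sqrt{J_{jj}J_{kk}}$.

\begin{lemma}[Amplifier and one-way link]\label{lem:cells}
Let $\mu<\beta^\star$. There are rational $\theta>1$ and $\sigma',\sigma''\in(0,1)$ such that the matrices $t\hat J(\sigma')+(1-t)\hat J(\sigma'')$, $0<t<1$, include
\[
\begin{pmatrix}1&-\alpha_1\\-\alpha_2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&-\alpha_3\\0&1\end{pmatrix}
\]
with $\alpha_1,\alpha_2,\alpha_3>0$ and $\alpha_1\alpha_2>1$.
\end{lemma}

\begin{proof}
Signs and the product of the off-diagonal entries do not change if we pass to the pair $(\hat J_{12}/\sqrt\theta,\ \hat J_{21}\sqrt\theta)$. As $\theta\to\infty$, this pair tends to
\[
\frac{\big(-\sigma\psi'(\sigma),\ 1-B_2\big)}{\sqrt{\psi'(\sigma)\,(1-\sigma+\sigma B_2)}}.
\]
The latter tends to $(-\sqrt{\kappa/\mu},\sqrt{\kappa\mu})$ as $\sigma\to1$, and to $(0,-\kappa^{3/2})$ as $\sigma\to0$. The combination of these two limits with weights $t$ and $1-t$ is
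\[
-\left(t\sqrt{\kappa/\mu},\ \sqrt\kappa\,\big(\kappa-t(\kappa+\sqrt\mu)\big)\right).
\]
Its second entry changes sign at $t_0=\kappa/(\kappa+\sqrt\mu)$, where the first entry is negative. At $t_0/2$ both entries are negative, and their product is
\[
\frac{\kappa^3}{4(\kappa\sqrt\mu+\mu)}.
\]
Since $\kappa\mu=1-\mu$, this product exceeds one exactly if $(\kappa^2-2\sqrt\mu)^2>4$. That inequality holds for $\mu<\beta^\star$ by \eqref{eq:threshold}. The sign change and the strict inequalities persist if we take $\sigma'$ close to $1$, $\sigma''$ close to $0$, and then $\theta$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Rubinstein \cite{rub} proved that, for some constant accuracy, it is PPAD-hard to find an approximate Nash equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$. Write the mixing probability of player $j$ as $(1+\xi^{(j)})/2$. The coefficient of $\xi^{(j)}$ in this player's payoff is affine in $\xi$. After scaling, the following problem is therefore PPAD-hard for some constant $\varepsilon_0>0$. Given $M\in[-1,1]^{d\times d}$ and $b\in[-1,1]^d$, find $\xi\in[-1,1]^d$ with
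\begin{equation}\label{eq:source}
\langle M\xi+b,\xi-\xi'\rangle\le\varepsilon_0\quad\text{for all }\xi'\in[-1,1]^d.
\end{equation}
In this proof, $O(\cdot)$ hides factors which are polynomial in $d$ and may depend on $\mu$. We take $1/\delta$ to be a sufficiently large polynomial in $d$, and set $a=0$, $\Gamma=\delta^{-14}$ and $\varepsilon=\delta^{14}$.

\emph{Products and plans.} A \emph{cell} with weight $t$ consists of two nests, each with one product of either supplier. Given two real inputs $u_1,u_2$, the planned outputs in its first nest are
\[
\delta^2\left(\sigma'+\delta u_1\sqrt{t/J_{11}(\sigma')}\right)\quad\text{and}\quad\delta^2\left(1-\sigma'+\delta u_2\sqrt{t/J_{22}(\sigma')}\right).
\]
In its second nest we use $\sigma''$ and $1-t$ instead. The two weights from Lemma \ref{lem:cells} define amplifier cells and one-way cells. Put $\tau=\tau_0/d$ and
\[
\lambda=\frac{1+\tau^2}{\alpha_1},\qquad H=\left(\frac{\alpha_2}{\lambda}-1\right)I-\tau^2M^TM.
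\]
Since $\alpha_1\alpha_2>1$ and $\|M\|_2\le d$, the matrix $H$ is positive definite for a small constant $\tau_0>0$.

Supplier $1$ has plans $\xi\in[-1,1]^d$, and supplier $2$ has plans $\eta\in[-\lambda,\lambda]^d$. For each $j=1,\ldots,d$ there is an amplifier cell with inputs $(\xi^{(j)},\eta^{(j)})$ and a one-way cell with inputs $(\tau\xi^{(j)},-\tau(M\eta)^{(j)})$. Supplier $1$ owns one more product, which forms its own nest and has planned output $1-1/\theta$. Thus $n=8d+1$, and the planned outputs have the form $y_k(\zeta)=y_k(0)+\delta^3A_k\zeta$ with matrices $A_k$.

Write $y(\xi,\eta)=(y_1(\xi),y_2(\eta))$ and $\bar r=r(y(0,0))$. The costs are given by \eqref{eq:planning} with
\begin{align*}
q_1(\xi)&=\delta^3\langle\bar r_1,A_1\xi\rangle+\delta^4\tau^2\alpha_3\lambda\langle b,\xi\rangle,\\
q_2(\eta)&=\delta^3\langle\bar r_2,A_2\eta\rangle+\tfrac12\delta^4\langle H\eta,\eta\rangle.
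\end{align*}
Assumption \ref{ass} holds with $R=4\Gamma$, and $q_k=O(1)$ on the set of plans.

\emph{Marginal revenue at planned outputs.} The cells have total output $O(\delta^2)$. So at $y(\xi,\eta)$ the quantities $\theta_1$, $\theta_2$ and $s^{(0)}$ equal $\theta$, $1$ and $1/\theta$ up to $O(\delta^2)$. Scaling the argument of $f$ only adds a constant to $f$. For $r=r(y(\xi,\eta))$, Taylor's formula and Lemma \ref{lem:cells} therefore give
\begin{align*}
\delta^{-1}A_1^T(\bar r_1-r_1)&=(1+\tau^2)\xi-\alpha_1\eta+\tau^2\alpha_3M\eta+O(\delta),\\
\delta^{-1}A_2^T(\bar r_2-r_2)&=\eta-\alpha_2\xi+\tau^2M^TM\eta+O(\delta).
\end{align*}
Consequently, the vectors $G_k=\delta^{-4}(\nabla q_k-\delta^3A_k^Tr_k)$ at $(\xi,\eta)$ are
\begin{equation}\label{eq:G}
\begin{aligned}
G_1&=\alpha_1(\lambda\xi-\eta)+\tau^2\alpha_3(M\eta+\lambda b)+O(\delta),\\
G_2&=\frac{\alpha_2}{\lambda}(\eta-\lambda\xi)+O(\delta).
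\end{aligned}
\end{equation}

\emph{Approximate equilibria are close to plans.} Let $p$ be an $\varepsilon$-equilibrium. Fix $k$ and let $\hat s$ be the demand after the best response of supplier $k$. By Corollary \ref{cor:foc}(b), $\|\hat s-x(p)\|_1=O(\delta^7)$ and $r_k(\hat s)\in\partial c_k(\hat s_k)$. Let $\zeta_k$ attain the minimum in \eqref{eq:planning} for $y=\hat s_k$. Since $c_k(y_k(\zeta))\le q_k(\zeta)$, every plan $\zeta$ satisfies
\begin{equation}\label{eq:sub}
\Gamma\|\hat s_k-y_k(\zeta_k)\|_2^2+q_k(\zeta_k)-q_k(\zeta)\le\langle r_k(\hat s),\hat s_k-y_k(\zeta)\rangle.
\end{equation}
We bound the right-hand side by \eqref{eq:inverse}. Since $\ln\hat s^{(i)}\le\mu\ln\hat s^{(i)}+(1-\mu)\ln\hat S_\ell\le0$, these logarithms contribute at most $n$. The markups contribute $\langle m_k(\hat s),y_k(\zeta)\rangle-(\theta_k(\hat s)-1)\le1$. Taking $\zeta=\zeta_k$, we obtain
\begin{equation}\label{eq:close}
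\Gamma\|\hat s_k-y_k(\zeta_k)\|_2^2\le n+1+\big(\|\hat s_k\|_1-\|y_k(\zeta_k)\|_1\big)\ln\hat s^{(0)}.
\end{equation}
Suppose that the outside share at $p$ is below $1/(2\theta)$. The total planned output is $1-1/\theta+O(\delta^2)$. So for some $k$ the bracket in \eqref{eq:close} is at least $1/(5\theta)$. The right-hand side is then at most $n+1$, while the left-hand side is at least $\Gamma/(25\theta^2n)$. This is a contradiction.

Hence $\ln\hat s^{(0)}=O(1)$ for both suppliers, and \eqref{eq:close} gives $\|\hat s_k-y_k(\zeta_k)\|_2=O(\delta^7)$. Put $(\xi,\eta)=(\zeta_1,\zeta_2)$. Then $y(\xi,\eta)$ is within $O(\delta^7)$ of $x(p)$ and of both best response demands.

\emph{Decoding.} Near the planned outputs, $r$ is $O(\ln(1/\delta))$ and its derivatives are $O(\delta^{-2})$. We may thus replace $\hat s$ by $y(\xi,\eta)$ on the right-hand side of \eqref{eq:sub}, with an error $O(\delta^5)$. Drop the first term and divide by $\delta^4$. For all plans $\xi'$ and $\eta'$ we get
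\[
\langle G_1,\xi-\xi'\rangle\le O(\delta),\qquad
\langle G_2,\eta-\eta'\rangle-\tfrac12\langle H(\eta-\eta'),\eta-\eta'\rangle\le O(\delta).
\]
Take $\eta'=\lambda\xi$. By \eqref{eq:G} and $H\preceq(\alpha_2/\lambda)I$, we find $\|\eta-\lambda\xi\|_2=O(\sqrt\delta)$. Hence
\[
G_1=\tau^2\alpha_3\lambda\,(M\xi+b)+O(\sqrt\delta),
\]
and $\langle M\xi+b,\xi-\xi'\rangle\le O(\sqrt\delta)$ for all $\xi'\in[-1,1]^d$. The demand $x(p)$ in the amplifier cells reveals $\xi$ up to $O(\delta^4)$. Projecting this estimate onto the box gives a solution of \eqref{eq:source}.

Finally, the constants of Lemma \ref{lem:cells} can be taken algebraic, so all data can be computed to any polynomial number of digits in polynomial time. We round them to rationals so that $H$ stays positive definite and the costs change by at most $\varepsilon/3$ for outputs $0\le y\le e$. An $\varepsilon/3$-equilibrium of the rounded market is an $\varepsilon$-equilibrium of the market above.
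\end{proof}

\begin{remark}[Origin of the threshold]
The two nests of Lemma \ref{lem:cells} also govern the proof of Lemma \ref{lem:nest}. A nest in which the largest supplier is small requires $\omega\ge\kappa^3/4$. A nest which this supplier dominates requires $\omega\le(1+\sqrt\mu)^2/\kappa$. The two requirements are compatible exactly if $\mu\ge\beta^\star$. \qed
\end{remark}

\section{Conclusion}

For price takers, equilibrium is a convex problem at every nest parameter. For price setters with convex costs, the worst-case complexity in our model changes at $\beta^\star=0.358\ldots$. At and above this value, a search over a bounded number of aggregates reduces the game to a strongly monotone problem. Below it, a duopoly is already PPAD-hard. The hard markets use joint production and a large supplier. It remains open what happens for separable costs and how the boundary moves under a bound on market shares. It is also open whether the dependence on $1/\varepsilon$ above the threshold can be made logarithmic.

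\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:nest}]
For $\mu\ge\beta^\star$, the definitions of $\beta^\star$ and $\omega$ give
\begin{equation}\tag{A.1}\label{eq:two}
\kappa^3\le4\omega,\qquad \omega\kappa\le(1+\sqrt\mu)^2.
\end{equation}
We also use the numerical bounds
\[
\mu>0.358,\qquad\kappa<1.8,\qquad\kappa/\omega<1.27,\qquad4\omega\mu>2,\qquad\mu+2\kappa<4.
\]
The last one shows that $B_k<4$ for $k\ne1$. Write $\theta=\theta_1$, $\sigma=\sigma_1$, $x=1-\sigma$, $\nu_k=\sigma_k/B_k$ and $\nu=\sum_k\nu_k<3$. By continuity we may assume $\sigma>0$.

Consider the vectors with entries
\[
\mathbf a_k=\sqrt{w_k\nu_k}\,(1-B_k),\qquad\mathbf b_k=\sqrt{\nu_k/w_k},\qquad\mathbf z_k=\sqrt{\sigma_kw_kB_k}\,z_k.
\]
Then $\|\mathbf z\|_2^2=D$, $\langle\mathbf b,\mathbf z\rangle=\bar z$ and $\langle\mathbf a,\mathbf b\rangle=\nu-1$. The eigenvalues of the symmetric part of $\mathbf a\mathbf b^T$ are at least $\frac12(\langle\mathbf a,\mathbf b\rangle-\|\mathbf a\|_2\|\mathbf b\|_2)$. So the left-hand side of \eqref{eq:nest1} is
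\[
D+\langle\mathbf a,\mathbf z\rangle\langle\mathbf b,\mathbf z\rangle\ge\tfrac12\big(1+\nu-\|\mathbf a\|_2\|\mathbf b\|_2\big)D.
\]
Since $1+\nu<4$, inequality \eqref{eq:nest1} follows once we show
\[
G:=(1+\nu)^2-\|\mathbf a\|_2^2\|\mathbf b\|_2^2\ge\frac1{5\theta}.
\]

\emph{Case 1: $\theta\le3$.} All weights equal one, and $G=1-\nu\,(\sum_k\sigma_kB_k-4)$. If $B_1\le4$, then $G\ge1$. Otherwise
\[
1-G\le(B_1-4)\left(\frac1{B_1}+3x\right).
\]
We have $B_1\le1+3\psi'(\sigma)$ and $\psi'(\sigma)\le\kappa/(1+2\kappa x)\le1/(\frac59+2x)$. Thus $B_1\le6.4$ and
\[
x(B_1-4)\le\frac{3x\,(\frac49-2x)}{\frac59+2x}\le\frac2{15}.
\]
Therefore $1-G\le\frac38+\frac25<\frac45$.

\emph{Case 2: $\theta>3$.} Put
\[
Z=\frac{w_1B_1}{\sigma}=\omega\left(\frac{\mu}{\theta\sigma}+\psi'(\sigma)\right),\qquad U=\frac{w_1(1-B_1)^2}{B_1}.
\]
For $k\ne1$ we have $\theta_k\le\theta/(\theta-1)$ and $\sigma_k\le x$. Hence $\mu\le B_k\le B^+$, where
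\[
B^+=\mu+\kappa g,\qquad g=\frac{\theta}{\theta-1}\cdot\frac{x}{(1+\kappa\sigma)^2}\le\frac32.
\]
With sums over $k\ne1$, let $\nu'=\sum\nu_k$, $C=\sum\sigma_kB_k$ and $P=\sum\nu_k(1-B_k)^2=\nu'-2x+C$. Then $\|\mathbf a\|_2^2=\sigma U+P$, $\|\mathbf b\|_2^2=1/Z+\nu'$ and $\sigma U/Z=(\nu_1-\sigma)^2$. Expanding gives
\[
G=2\nu_1(1+\sigma+\nu')+x(1+\sigma)+\nu'(2+2x-\sigma U-C)-P/Z.
\]
Since $x=\sum_{k\ne1}\nu_kB_k$ and $C\le xB^+$, it follows that
\begin{equation}\tag{A.2}\label{eq:split}
G\ge2\nu_1+\sum_{k\ne1}\nu_k\big(\sigma\,\Phi(B_k)+x\,\Psi(B_k)\big),
\end{equation}
where
\[
\Phi(B)=2+2B-U-\frac{(1-B)^2}{Z},\qquad\Psi(B)=4+B-B^+-\frac{(1-B)^2}{Z}.
\]
We show that both functions are nonnegative on $[\mu,B^+]$.

First we claim that, on this interval,
\begin{equation}\tag{A.3}\label{eq:ratio}
\frac{(1-B)^2}{Z}\le\begin{cases}1.27,&B\le1,\\4,&B>1.\end{cases}
\end{equation}
Note that $Z\ge\omega\mu(1-\mu)$. For $B\le1$ the ratio is thus at most $\kappa/\omega$. For $B>1$ we use $B-1\le\kappa(g-\mu)$. If $g\le1$, then \eqref{eq:two} gives
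\[
(B-1)^2\le\kappa^2(1-\mu)^2=\kappa^3\mu(1-\mu)\le4Z.
\]
If $g>1$, then $1-\sigma>(1-1/\theta)(1+2\kappa\sigma)$, and so $1/(\theta\sigma)>4\kappa/3$. Hence $4Z>8\kappa/3$, while $(B-1)^2\le(1.142\,\kappa)^2\le2.35\,\kappa$. This proves \eqref{eq:ratio}.

The function $\Psi$ is concave. By \eqref{eq:ratio}, $\Psi(\mu)\ge4-2.7-1.27>0$ and $\Psi(B^+)\ge0$. So $\Psi\ge0$ on $[\mu,B^+]$.

For $\Phi$ we need two bounds on $U$. If $B_1\ge1$, then $U\le w_1(B_1-1)\le\omega\kappa$. If $B_1<1$, then $U\le w_1(1-\mu)^2/\mu\le\omega\kappa$. By \eqref{eq:two}, in both cases $U\le(1+\sqrt B)^2$ for all $B\ge\mu$. Next, we claim that
\[
\frac UZ=\sigma\left(\frac{1-B_1}{B_1}\right)^2\le1.
\]
This is clear for $B_1\ge\frac12$. Otherwise $\mu<\frac12$ and $3\sigma\mu(1-\mu)\le B_1-\mu<0.142$. Then $\sigma<\frac14$, while $(1-B_1)/B_1\le\kappa<2$, which gives the claim.

Now let $t=\min\{Z,(1+\sqrt B)^2\}$, so that $U\le t\le Z$. By \eqref{eq:ratio} we have $(1-B)^2/Z\le(1+\sqrt B)^2$, and so $t\ge(1-\sqrt B)^2$. Therefore
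\[
\Phi(B)\ge2+2B-t-\frac{(1-B)^2}{t}=\frac{\big((1+\sqrt B)^2-t\big)\big(t-(1-\sqrt B)^2\big)}{t}\ge0.
\]

We return to \eqref{eq:split}. If $\theta\sigma\ge\frac14$, then $1/\nu_1=\mu/\sigma+\theta\psi'(\sigma)\le6\theta$, so $G\ge1/(3\theta)$. If $\theta\sigma<\frac14$, then $Z>4\omega\mu>2$. Since $|B^+-1|<2.1$, we get $\Psi(B^+)>1$. Also $\Psi(\mu)>4-2.7-0.21>1$. Thus $\Psi>1$ on $[\mu,B^+]$, and $G\ge x\nu'\ge x^2/4>\frac15$, because $x>\frac{11}{12}$. This completes the proof of \eqref{eq:nest1}.

It remains to prove \eqref{eq:nest2}. We have $\sum_{k\ne1}\sigma_kz_k^2\le3D$ and $\bar z^2\le\|\mathbf b\|_2^2D$. In Case 1, $\|\mathbf b\|_2^2\le3$. In Case 2, $\|\mathbf b\|_2^2\le3+1/Z$ and $\kappa^2/Z\le\kappa/(\omega\mu^2)<10$. So $\kappa^2\|\mathbf b\|_2^2\le20$ in both cases, and
\[
\kappa^2\sum_{k\ne1}\sigma_k(z_k-\bar z)^2\le6\kappa^2D+2\kappa^2\bar z^2\le60\,D.\qedhere
\]
\end{proof}

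\end{document}
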